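# Retrofit Control with Separated Neighbors: Gauge Freedom of Linear Controllers and Local Design on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller keeps a network stable for every environment with which the network was stable before. For linear controllers, this is known to force invariance of the transfer matrix $G$ between the interconnection signals. In this paper, we ask what changes if the environment is known to consist of neighbors that interact only through the subsystem of interest, like the front and rear of a platoon. We consider finite-dimensional linear time-invariant (LTI) controllers and subsystems that are stable with some LTI environment of this kind. Besides a condition on local modes, the exact requirement for LTI neighbors is invariance of $\det(I-GX)$ for block-diagonal $X$. If $G$ is irreducible, the requirement is invariance of $G$ up to constant scaling for linear time-varying neighbors, and invariance of $G$ itself for nonlinear neighbors. We then consider trees of unknown reciprocal LTI areas, joined by stable scalar two-ports that are actuated at both ends of an internal link. A rule using only the model of each two-port approaches the optimal $\mathcal H_\infty$- and $\mathcal H_2$-norms between the area terminals simultaneously, among all centralized LTI retrofit controllers. In a linearized platoon, the rule makes bounded a gain that grows exponentially with the length under all conventional LTI retrofit controllers.

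## 1 Introduction

Large networks are upgraded one part at a time, by operators who have a model of their own part only. Retrofit control, introduced by Ishizaki et al. (2018), gives such an operator a strong guarantee: if the network was stable before the controller was installed, it is stable afterwards, whatever the environment may be.

The LTI controllers with this guarantee are known. Let $G$ and $M$ be the transfer matrices from the incoming to the outgoing interconnection signals before and after installation. Ishizaki et al. (2021) showed for stable subsystems that the guarantee forces $M=G$, and Sasahara et al. (2019) extended the characterization to unstable subsystems. Designs that use an approximate environment model obey the same constraint (Ishizaki et al., 2019). We call retrofit controllers with $M=G$ *conventional*. Under such a controller, a disturbance arising outside the subsystem passes through it exactly as before.

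These necessity proofs allow the environment to connect any outgoing signal to any incoming signal. The platoon example of Ishizaki et al. (2018) suggests a smaller class. There, the subsystem of interest consists of Vehicles 5–11, and Vehicle 12 has no connection to Vehicles 1–4 except through it. The operator knows this without knowing any dynamics. We ask which controllers such knowledge makes possible, and what they can achieve.

The first question is answered by Theorem 2.1. Suppose that the subsystem is stable with at least one collection of separated LTI neighbors. Together with a condition on local modes, the following conditions on an LTI controller are necessary and sufficient.

| Separated neighbors | Condition |
|---|---|
| LTI | $\det(I-MX)=\det(I-GX)$ for all block-diagonal $X$ |
| Linear time-varying, $G$ irreducible | $M_{il}=(d_i/d_l)G_{il}$ with constants $d_i\ne0$ |
| Nonlinear, $G$ irreducible | $M=G$ |

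The second question is answered by Theorem 3.1 for trees of reciprocal LTI areas joined by suitably actuated stable scalar two-ports. The optimal $\mathcal H_\infty$-norm under LTI retrofit control equals the peak structured singular value of the preexisting network. It is approached, together with the optimal $\mathcal H_2$-norm, when each operator equalizes the forward and backward gains of its own two-port. Thus the loss associated with distributed design in other settings (Langbort and Delvenne, 2010) can be made arbitrarily small here.

Several ingredients come from earlier work. Matrices with equal principal minors were studied by Loewy (1986) and classified by Chatterjee et al. (2024). Scaling across a two-port is used in teleoperation (Colgate, 1993) and is known in physics as an imaginary gauge transformation (Hatano and Nelson, 1996). The harm caused by asymmetric coupling in platoons is analyzed by Herman et al. (2015) and Martinec et al. (2016). The equality of the structured and the largest singular value for reciprocal matrices appears in Yamamoto and Kimura (1995).

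A comparison with robust control is also useful. It is classical that scalings which commute with the uncertainty do not affect stability. Dynamic scalings are used for LTI uncertainty (Doyle, 1982), and constant ones for time-varying uncertainty (Shamma, 1994). Our sufficiency proofs follow this idea. Those theories, however, test one system against a norm ball, whereas we compare the entire sets of environments that stabilize two systems. To our knowledge, the three necessity results and the optimality theorem are new.

Section 2 characterizes the controllers. Section 3 solves the design problem on trees, Section 4 treats the platoon, and Section 5 concludes.

**Notation.** The imaginary unit is $\mathrm j$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *unit* is a real rational function $d$ such that $d$ and $1/d$ are proper and stable. For a square complex matrix $Y$,
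$$\mu(Y):=1/\min\{\|X\|: X\text{ complex diagonal},\ \det(I-YX)=0\},$$
with $\mu(Y)=0$ if there is no such $X$. We have $\mu(Y)\le\|Y\|$. Up to sign, the coefficients of $\det(I-YX)$ are the principal minors of $Y$, so these minors determine $\mu(Y)$.

## 2 Retrofit Control with Separated Neighbors

### 2.1 Problem Formulation

The subsystem of interest is
$$\Sigma_0:\quad \dot x=Ax+Lv+Bu,\qquad w=\Gamma x,\qquad y=Cx+C_vv. \tag{1}$$
The interconnection signals are partitioned as $v=(v_1,\dots,v_k)$ and $w=(w_1,\dots,w_k)$, with blocks of arbitrary sizes. An *environment* consists of $k$ neighbors of arbitrary finite orders, the $i$th of which maps $w_i$ to $v_i$. We consider three classes.

- **LTI:** $\dot z_i=F_iz_i+J_iw_i$, $v_i=K_iz_i$.
- **LTV:** the same equations with bounded continuous time-varying coefficients.
- **NL:** $\dot z_i=f_i(z_i,w_i)$, $v_i=h_i(z_i)$, where $f_i$ and $h_i$ are locally Lipschitz and vanish at the origin.

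The interconnection with $u=0$ is the *preexisting system*. A linear environment is *admissible* if the preexisting system is uniformly exponentially stable. An NL environment is admissible if the preexisting system is input-to-state stable (ISS) with respect to $\delta=(\delta_1,\delta_2)$, where $\delta_1$ is added to $\dot x$ and $\delta_2$ to the signal $w$ received by the neighbors. The neighbors need not be stable on their own.

A controller $\Pi:y\mapsto u$ is a *retrofit controller* for a class if the controlled network is stable for every admissible environment in that class. Here stability means uniform exponential stability for the linear classes and global asymptotic stability for NL. The nonlinear convention follows Section 2.3.4 of Ishizaki et al. (2018).

**Assumption 2.1.**

(i) At least one LTI environment is admissible.

(ii) The controller $\Pi$ is a proper finite-dimensional LTI system.

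**Problem 2.1.** Under Assumption 2.1, find all retrofit controllers for each class.

Write $\Sigma_0$ in feedback with $\Pi$ as $\dot\chi=A_\Pi\chi+L_\Pi v$, $w=\Gamma_\Pi\chi$, and put
$$G=\Gamma(sI-A)^{-1}L,\qquad M=\Gamma_\Pi(sI-A_\Pi)^{-1}L_\Pi,\qquad r=\frac{\det(sI-A_\Pi)}{\det(sI-A)}.$$
The *graph* of $G$ has an edge $l\to i$ whenever $i\ne l$ and the block $G_{il}$ is nonzero. We call $G$ *irreducible* if this graph is strongly connected. We call $M$ a *gauge transform* of $G$ if
$$M_{il}=(d_i/d_l)\,G_{il}\quad\text{for all }i,l,$$
with nonzero real rational scalars $d_i$. The transform is *constant* if the $d_i$ are real numbers.

Two conditions will be used.

**(S)** After cancellation, $r$ has no zero with $\operatorname{Re}s\ge0$.

**(D)** $\det(I-M(s)X)=\det(I-G(s)X)$ for all $X=\operatorname{diag}(X_1,\dots,X_k)$, where $X_i$ has size $\dim v_i\times\dim w_i$.

Both can be checked from the local model. If $A$ is Hurwitz, (S) says that $A_\Pi$ is Hurwitz. Condition (D) is a polynomial identity in the entries of $X$, so rational functions of $s$ may be substituted for them. Every gauge transform satisfies (D), because $MX$ is then similar to $GX$.

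### 2.2 Solution via Narrow-Band Test Environments

We begin with sufficiency.

**Lemma 2.1.** Let Assumption 2.1 hold.

(a) If (D) holds, then $\Pi$ is a retrofit controller for LTI if and only if (S) holds.

(b) Suppose that (S) holds. If $M$ is a constant gauge transform of $G$, then $\Pi$ is a retrofit controller for LTV. If $M=G$, it is one for NL.

*Proof.* (a) Let an LTI environment have state matrix $F$ and transfer matrix $E$. The preexisting characteristic polynomial is
$$\phi=\det(sI-A)\det(sI-F)\det(I-GE). \tag{2}$$
The same formula for the controlled network, together with (D), gives $\phi_\Pi=r\phi$. When $\phi$ is Hurwitz, $\phi_\Pi$ is therefore Hurwitz exactly when (S) holds.

(b) Dividing $v_i$, $w_i$ and $z_i$ by $d_i$ does not change the equations of a linear neighbor. We may thus assume $M=G$ in both cases. By (a), some LTI environment stabilizes both $(A,L,\Gamma)$ and $(A_\Pi,L_\Pi,\Gamma_\Pi)$, so both triples are stabilizable and detectable. Choose $O$ and $O_\Pi$ with $A-O\Gamma$ and $A_\Pi-O_\Pi\Gamma_\Pi$ Hurwitz. Along a solution of the controlled network, define
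$$\dot\xi=A\xi+Lv+O\rho,\qquad \rho=w-\Gamma\xi,\qquad \xi(t_0)=0.$$
The LTI system with state $(\chi,\xi)$, input $v$ and output $\rho$ is stabilizable. Its transfer matrix is
$$(I+\Gamma(sI-A)^{-1}O)^{-1}(M-G)=0.$$
Hence $\rho$ depends only on the state modulo the reachable subspace. It follows that $\|\rho(t)\|\le c\,e^{-\lambda(t-t_0)}\|\chi(t_0)\|$, with $c,\lambda>0$ independent of $v$.

The pair $(\xi,z)$ solves the preexisting system with $\delta=(O\rho,\rho)$. Moreover,
$$\dot\chi=(A_\Pi-O_\Pi\Gamma_\Pi)\chi+O_\Pi(\Gamma\xi+\rho)+L_\Pi v,$$
and $v$ is a function of $z$. Thus an exponentially decaying signal drives the preexisting system, which in turn drives a Hurwitz system. This cascade gives uniform exponential stability for LTV and global asymptotic stability for NL. ∎

For necessity, we first remove the unstable local modes.

**Lemma 2.2.** To prove that a retrofit controller satisfies (D), makes $M$ a constant gauge transform of $G$, or makes $M=G$, it suffices to treat Hurwitz $A$ and $A_\Pi$. The reduction preserves irreducibility.

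*Proof.* Absorb an admissible LTI environment $E_0$ into $\Sigma_0$, and attach further neighbors in parallel with it. Then $\Pi$ is a retrofit controller for the new subsystem, and both new state matrices are Hurwitz. The new transfer matrices are
$$G'=(I-GE_0)^{-1}G,\qquad M'=(I-ME_0)^{-1}M.$$
The inverse map is $G=(I+G'E_0)^{-1}G'$. Since $E_0$ is block diagonal, both maps preserve block triangularity and commute with gauge transforms. Finally,
$$\det(I-G'X)=\det(I-G(E_0+X))/\det(I-GE_0).$$
If (D) holds for $G'$ and $M'$, the choice $X=-E_0$ gives $\det(I-GE_0)=\det(I-ME_0)$. Then (D) follows for $G$ and $M$. ∎

The linear test environments are made of *relays*. Relay $\alpha$ belongs to one neighbor, and a neighbor may contain several relays. The relay has real vectors $a_\alpha$ and $b_\alpha$, supported on that neighbor's blocks of $v$ and $w$, respectively. It receives at a frequency $\omega'_\alpha$ and transmits at a frequency $\omega_\alpha$, both positive and rational:
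$$\dot z_\alpha=\epsilon\bigl(\lambda_\alpha z_\alpha+c\,e^{-\mathrm j\omega'_\alpha t}b_\alpha^{\sf T}w\bigr),\qquad v=\sum_\alpha 2a_\alpha\operatorname{Re}\bigl(z_\alpha e^{\mathrm j\omega_\alpha t}\bigr). \tag{3}$$
Here $\epsilon>0$ and $z_\alpha,\lambda_\alpha,c\in\mathbb C$. A complex state stands for two real states. If $\omega'_\alpha=\omega_\alpha$ for all $\alpha$, then (3) is LTI in the coordinates $z_\alpha e^{\mathrm j\omega_\alpha t}$. Define
$$\hat G_{\alpha\beta}=\begin{cases}b_\alpha^{\sf T}G(\mathrm j\omega_\beta)a_\beta,&\omega'_\alpha=\omega_\beta,\\0,&\text{otherwise},\end{cases}$$
and define $\hat M$ in the same way.

**Lemma 2.3.** Let $A$ and $A_\Pi$ be Hurwitz. Suppose that $\hat G$ and $\hat M$ differ in a principal minor. Then, for suitable $\lambda_\alpha$, $c$ and $\epsilon$, a subset of the relays forms an admissible environment for which the controlled network is unstable.

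*Proof.* Keep a minimal set of relays on which the principal minors differ, and let $\ell$ be its size. By a theorem of Friedland (1972), a square complex matrix can be given any prescribed spectrum by adding a complex diagonal matrix. Choose a diagonal $\Lambda_0$ such that $\Lambda_0+\hat G$ is nilpotent.

All proper principal minors of $\hat G$ and $\hat M$ agree. Hence $\det(\lambda I-\Lambda_0-\hat M)$ is $\lambda^\ell$ plus a nonzero constant, and it has a root $\nu_0\ne0$. Put $c=2/\nu_0$ and $\Lambda=\operatorname{diag}(\lambda_\alpha)=c\Lambda_0-I$. Then $Z=\Lambda+c\hat G$ has only the eigenvalue $-1$, whereas $\Lambda+c\hat M$ has the eigenvalue $+1$.

It remains to apply the usual averaging argument. Let $\tau$ be a common period in (3), and let
$$R(t)z=\sum_\beta2\operatorname{Re}\bigl((\mathrm j\omega_\beta I-A)^{-1}La_\beta z_\beta e^{\mathrm j\omega_\beta t}\bigr)$$
be the periodic response of $x$ to a frozen $z$. The mean of $e^{-\mathrm j\omega'_\alpha t}b_\alpha^{\sf T}\Gamma R(t)z$ is $(\hat Gz)_\alpha$. In the coordinates $(x-R(t)z,\,z)$, the monodromy matrix of the preexisting system is therefore
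$$\begin{bmatrix}e^{A\tau}+\mathcal O(\epsilon)&\mathcal O(\epsilon)\\ \mathcal O(\epsilon)&I+\epsilon\tau Z+\mathcal O(\epsilon^2)\end{bmatrix},$$
where $Z$ acts on $\mathbb C^\ell\cong\mathbb R^{2\ell}$. Taking a Schur complement shows that $2\ell$ multipliers have the form $1+\epsilon\tau\nu+o(\epsilon)$, with $\nu$ ranging over the eigenvalues of $Z$ and their conjugates. The others tend to the eigenvalues of $e^{A\tau}$. For small $\epsilon$, all lie inside the unit circle.

The same computation for the controlled network gives a multiplier $1+\epsilon\tau+o(\epsilon)$, which lies outside. ∎

For nonlinear neighbors, we need a consequence of (D). Given a set $S$ of $\ell$ neighbors, let
$$c_S(G)=\sum\operatorname{tr}\bigl(G_{i_1i_\ell}X_{i_\ell}\cdots G_{i_3i_2}X_{i_2}G_{i_2i_1}X_{i_1}\bigr),$$
where the sum is over the cyclic orders of $S$. This is the part of
$$-\log\det(I-GX)=\sum_{n\ge1}\operatorname{tr}\bigl((GX)^n\bigr)/n$$
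that is linear in each $X_i$ with $i\in S$ and free of the other blocks. Consequently,
$$\text{(D)}\ \Longrightarrow\ c_S(M)=c_S(G)\ \text{ for all }S. \tag{4}$$
In particular, (D) implies $M_{ii}=G_{ii}$. Rank-one choices of the $X_i$ show that a term of $c_S(G)$ is a nonzero polynomial exactly when all its blocks of $G$ are nonzero.

**Lemma 2.4.** Let $A$ and $A_\Pi$ be Hurwitz, let $G$ be irreducible, and let (D) hold. If $M\ne G$, then there is an admissible NL environment for which the controlled network has a solution that does not tend to zero.

*Proof.* *Step 1: a cycle.* We claim that the graph of $M$ has a simple cycle along which some block differs from that of $G$. Suppose not.

Take an edge $i_\ell\to i_1$ of $G$ and a shortest path $i_1\to\dots\to i_\ell$, with vertex set $S$. No edge skips forward along this path. The resulting cycle is therefore the only simple cycle of $G$ with vertex set $S$, and $c_S(G)\ne0$. By (4), $M$ also has a simple cycle with vertex set $S$. Its blocks equal those of $G$ by supposition, so it is the same cycle.

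Thus $M$ agrees with $G$ on every edge of $G$, and $M$ is irreducible. Every edge of $M$ then lies on a simple cycle, so its block equals that of $G$. Since $M_{ii}=G_{ii}$, we obtain $M=G$, a contradiction.

Write the cycle as $i_1\to\dots\to i_\ell\to i_1$, with indices $\alpha$ modulo $\ell$ and a differing block on its first edge. Choose real vectors $a_\alpha,b_\alpha$ supported on neighbor $i_\alpha$ such that
$$m_\alpha:=b_{\alpha+1}^{\sf T}Ma_\alpha\ne0\ \text{ for all }\alpha,\qquad m_1\ne g_1,\quad\text{where } g_\alpha:=b_{\alpha+1}^{\sf T}Ga_\alpha.$$

*Step 2: separation by two harmonics.* For $\omega_\alpha>0$, define the compact subsets of $\mathbb C^2$
$$\mathcal C_\alpha=\{(m_\alpha(\mathrm j\omega_\alpha)\zeta,\ m_\alpha(2\mathrm j\omega_\alpha)\zeta^2):|\zeta|=1\},$$
$$\mathcal D_1=\{(g_1(\mathrm j\omega_1)\zeta,\ g_1(2\mathrm j\omega_1)\zeta^2):|\zeta|\le1\},\qquad \mathcal D_\alpha=\{0\}\ \ (\alpha\ne1).$$
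We claim that $\mathcal C_\alpha\cap\mathcal D_\alpha=\emptyset$ for all but finitely many $\omega_\alpha$. This is clear if $\alpha\ne1$ or $g_1=0$. Otherwise, intersections at infinitely many frequencies would force $\psi=m_1/g_1$ to satisfy $\psi(2s)=\psi(s)^2$ identically. Comparing degrees of rational maps shows that $\psi$ is constant. Then $\psi\in\{0,1\}$, contrary to Step 1.

Fix such frequencies, with the $2\ell$ numbers $\omega_\alpha,2\omega_\alpha$ distinct. Choose $\varrho>0$ and Lipschitz functions $\sigma_\alpha:\mathbb C^2\to[0,1]$ that equal $1$ within distance $\varrho$ of $\mathcal C_\alpha$ and $0$ within distance $\varrho$ of $\mathcal D_\alpha$.

*Step 3: the environment.* Put $\theta(x)=\min\{1,\max\{0,x-1\}\}$. Neighbor $i_{\alpha+1}$ contains filters $q_\alpha=(q_{\alpha1},q_{\alpha2})$ and an oscillator $\zeta_{\alpha+1}$:
$$\begin{aligned}
\dot q_{\alpha n}&=(\mathrm jn\omega_\alpha-\gamma)q_{\alpha n}+\gamma\,b_{\alpha+1}^{\sf T}w,\qquad n=1,2,\\
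\dot\zeta_{\alpha+1}&=\bigl[\mathrm j\omega_{\alpha+1}+\epsilon\bigl(\sigma_\alpha(q_\alpha)-1-\theta(|\zeta_{\alpha+1}|)\bigr)\bigr]\zeta_{\alpha+1},
\end{aligned}$$
where $\gamma,\epsilon>0$. The output is $v=\sum_\alpha2a_\alpha\operatorname{Re}(\zeta_\alpha+\zeta_\alpha^2)$. For every input, $|\zeta_\alpha|$ is nonincreasing and its limit is at most $1$. The states $(x,q)$ form a Hurwitz linear system driven by $\delta$ and by the signals $\zeta_\beta,\zeta_\beta^2$ and their conjugates. In particular, all solutions exist for all future time.

Each of these oscillator signals $\varphi$ satisfies $|\dot\varphi-\mathrm j\nu\varphi|\le4\epsilon|\varphi|$ for its own frequency $\nu\in\{\pm\omega_\beta,\pm2\omega_\beta\}$. Its transfer function to $q_{\alpha n}$ is
$$P(s)=\frac{\gamma\,b_{\alpha+1}^{\sf T}G(s)a_\beta}{s-\mathrm jn\omega_\alpha+\gamma}=P(\mathrm j\nu)+\tilde P(s)(s-\mathrm j\nu),$$
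with $\tilde P$ stable and strictly proper. The value $P(\mathrm j\nu)$ is $g_\alpha(\mathrm jn\omega_\alpha)$ for $\varphi=\zeta_\alpha^n$. It is $\mathcal O(\gamma)$ for all other $\varphi$, because the frequencies are distinct. Hence
$$\limsup_{t\to\infty}\bigl\|q_\alpha-\bigl(g_\alpha(\mathrm j\omega_\alpha)\zeta_\alpha,\ g_\alpha(2\mathrm j\omega_\alpha)\zeta_\alpha^2\bigr)\bigr\|\le c_0\gamma+c_\gamma(\epsilon+\|\delta\|_\infty), \tag{5}$$
where $c_0$ is independent of $\gamma$ and $\epsilon$, and $c_\gamma$ is independent of $\epsilon$. Take $c_0$ large enough to serve for $M$ as well. Choose $\gamma$, and then $\epsilon$ and $\delta_*>0$, so that $c_0\gamma+c_\gamma(\epsilon+\delta_*)<\varrho$.

*Step 4: admissibility.* Let $\|\delta\|_\infty\le\delta_*$. By (5), $\sigma_1(q_1)$ is eventually zero, so $\zeta_2\to0$. Applying (5) again, $\sigma_2(q_2)$ is eventually zero, so $\zeta_3\to0$. Continuing around the cycle shows that all oscillators tend to zero. The limit superior of the state norm is then at most a constant times $\|\delta\|_\infty$.

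For $\|\delta\|_\infty>\delta_*$, this limit superior is at most a constant times $1+\|\delta\|_\infty\le(1+\delta_*^{-1})\|\delta\|_\infty$. The preexisting system thus has the asymptotic gain property.

For $\delta=0$, the origin is Lyapunov stable because each $|\zeta_\alpha|$ is nonincreasing. It is therefore globally asymptotically stable. For locally Lipschitz systems, this property and asymptotic gain together imply ISS (Sontag and Wang, 1996).

*Step 5: a persistent solution.* In the controlled network, take $\zeta_\alpha=e^{\mathrm j\omega_\alpha t}$, and let $(\chi,q)$ be the steady-state response to these signals. Then $q_\alpha$ stays within $c_0\gamma<\varrho$ of $\mathcal C_\alpha$. Hence $\sigma_\alpha(q_\alpha)\equiv1$, and the oscillator equations hold. This solution does not tend to zero. ∎

We can now solve Problem 2.1, under irreducibility for the last two classes.

**Theorem 2.1.** Let Assumption 2.1 hold.

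(a) $\Pi$ is a retrofit controller for LTI if and only if (S) and (D) hold.

(b) For irreducible $G$, $\Pi$ is a retrofit controller for LTV if and only if (S) holds and $M$ is a constant gauge transform of $G$.

(c) For irreducible $G$, $\Pi$ is a retrofit controller for NL if and only if (S) holds and $M=G$.

*Proof.* Lemma 2.1 gives sufficiency. Every class contains the LTI environments, so the same lemma gives the necessity of (S) once (D) is established. For the conditions on $M$, we may assume by Lemma 2.2 that $A$ and $A_\Pi$ are Hurwitz.

(a) Write $X=\sum_\alpha x_\alpha a_\alpha b_\alpha^{\sf T}$, with one pair of coordinate vectors for each entry of each block. Give the corresponding relays a single common frequency $\omega$, so that they are LTI. By Lemma 2.3, $\hat G$ and $\hat M$ have equal principal minors. Since
$$\det(I-G(\mathrm j\omega)X)=\det(I-\hat G\operatorname{diag}(x_\alpha)),$$
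condition (D) holds at $s=\mathrm j\omega$ for every positive rational $\omega$. It therefore holds identically.

(b) Take any closed sequence of neighbors $i_1,\dots,i_\ell,i_1$ and distinct positive rationals $\omega_1,\dots,\omega_\ell$. Let relay $\alpha$ belong to $i_\alpha$, receive at $\omega_{\alpha-1}$ and transmit at $\omega_\alpha$. Then $\hat G$ and $\hat M$ are weighted cyclic permutation matrices, and Lemma 2.3 equates their determinants. By density of the frequency tuples,
$$\prod_{\alpha=1}^\ell b_{\alpha+1}^{\sf T}M(s_\alpha)a_\alpha=\prod_{\alpha=1}^\ell b_{\alpha+1}^{\sf T}G(s_\alpha)a_\alpha \tag{6}$$
in independent variables $s_1,\dots,s_\ell$. The case $\ell=1$ gives $M_{ii}=G_{ii}$.

For $i\ne l$, choose a path from $i$ to $l$ in the graph of $G$. Along it, fix vectors and positive real values of the variables that make the factors of $G$ nonzero. Close the path by the step $l\to i$, whose vectors and variable remain free. Then (6) gives
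$$\pi_MM_{il}=\pi_GG_{il},$$
where $\pi_M$ and $\pi_G\ne0$ are the real products along the path.

If $G_{il}\ne0$, it follows that $M_{il}=c_{il}G_{il}$ with a real constant $c_{il}\neq0$. Applying this to the edges of the path shows that $\pi_M\ne0$ in all cases. Thus $G_{il}=0$ implies $M_{il}=0$. By (6), the $c_{il}$ have product $1$ along every closed walk. Let $d_i$ be their product along a walk from $1$ to $i$. Strong connectivity makes this independent of the walk, and $c_{il}=d_i/d_l$.

(c) Condition (D) holds by (a), and Lemma 2.4 gives $M=G$. ∎

### 2.3 Several Remarks

#### 2.3.1 Explicit Forms

For $k=1$, (4) reduces (D) to $M=G$, which is the known condition. For $k=2$ and irreducible $G$, it gives equal diagonal blocks and $M_{12}\otimes M_{21}=G_{12}\otimes G_{21}$. Hence (D) is equivalent to
$$M=\begin{bmatrix}G_{11}&d\,G_{12}\\ d^{-1}G_{21}&G_{22}\end{bmatrix} \tag{7}$$
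for a nonzero real rational scalar $d$.

Multiplying all signals of neighbor 2 by $d$ restores the preexisting equations. Thus every transfer function from inside neighbor 2 to inside neighbor 1 is multiplied by exactly $d$, whatever the LTI neighbors are. Those in the opposite direction are divided by $d$.

For more neighbors, (D) can have further solutions. With scalar ports, it says that $G$ and $M$ have equal principal minors, so $M=G^{\sf T}$ is one example. For irreducible $G$, Theorem 1.1 of Chatterjee et al. (2024), applied over $\mathbb R(s)$, describes the solutions through diagonal similarity, transposition, and partial transposition across rank-one cuts. We do not use this description below.

#### 2.3.2 Implementation of Gauge Transforms

Suppose that $\Sigma_0$ consists of two halves joined by a scalar link that is measured and actuated at both ends:
$$\begin{aligned}
\dot x_1&=A_1x_1+L_1v_1+B_1(y_2+u_1),\\
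\dot x_2&=A_2x_2+L_2v_2+B_2(y_1+u_2),
\end{aligned}\qquad y_i=C_ix_i,\quad w_i=\Gamma_ix_i. \tag{8}$$
For a unit $d$, use minimal realizations of
$$u_1=(d-1)y_2,\qquad u_2=(d^{-1}-1)y_1. \tag{9}$$
In the Laplace domain, $(x_1,dx_2,v_1,dv_2)$ then satisfies the uncontrolled equations. This gives (7).

The gain around the internal loop is unchanged, so $r$ is the product of the monic numerator and denominator of $d$. Thus (S) holds, and (9) is a retrofit controller for separated LTI neighbors for every unit $d$. It contains no model of $\Sigma_0$.

#### 2.3.3 Number of Actuators

If $G$ is irreducible and $u$ or $y$ is scalar, every retrofit controller is conventional. Indeed, $M-G$ then has rank at most one. Suppose that $M-G=pq^{\sf T}\ne0$. By the matrix determinant lemma, (D) gives $q^{\sf T}X(GX)^np=0$ for all $n\ge0$.

Take a shortest path, of length $n$, from a neighbor where $p$ is nonzero to one where $q$ is nonzero. Its vertices have distinct distances from the support of $p$. It therefore contributes the only nonzero term that is linear in the blocks of $X$ on these vertices, a contradiction. The new freedom thus requires at least two actuators, whereas the platoon example of Ishizaki et al. (2018) has one.

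## 3 Local Design on Tree Networks

### 3.1 Problem Formulation

Consider $N$ unknown *areas* with strictly proper square LTI transfer matrices $H_i$. Each input–output pair of an area is a *terminal*. The areas are joined by *ties*, each of which is a subsystem with two scalar ports attached to two terminals. With a disturbance $f$ at the terminals, the network is
$$v=H(w+f),\qquad w=Wv,\qquad H=\operatorname{diag}(H_1,\dots,H_N).$$
Here $W$ is the sum of the $2\times2$ transfer matrices of the ties, each placed in the rows and columns of its terminals. Let $\Delta$ be the largest number of ties at one terminal.

We evaluate the map from $f$ to $v$, with no penalty on control effort. It is denoted by $T_0=(I-HW)^{-1}H$ before control and by $T$ after control.

**Assumption 3.1.**

(i) The preexisting network is internally stable.

(ii) The graph with the areas as vertices and the ties as edges is a tree.

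(iii) Each area is reciprocal, that is, $H_i=H_i^{\sf T}$.

(iv) Each tie is internally stable and has the form (8).

Every single-terminal area is reciprocal. So is a mass–spring–damper network with colocated forces and displacements. The areas may be unstable and may contain loops.

A *joint retrofit controller* is a proper finite-dimensional LTI controller acting on the ties that preserves stability for every choice of reciprocal areas satisfying (i). It may be centralized, and it may be tuned with full knowledge of the actual areas.

**Problem 3.1.** Under Assumption 3.1, find the infima of $\|T\|_{\mathcal H_\infty}$ and $\|T\|_{\mathcal H_2}$ over joint retrofit controllers. Approach them with controllers that are designed and implemented separately for each tie.

Conventional retrofit controllers on the ties leave $W$ unchanged, so they all give $T=T_0$.

### 3.2 Solution

Define
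$$\mu_*=\sup_\omega\mu(T_0(\mathrm j\omega)),\qquad h_*^2=\frac1{2\pi}\int_{-\infty}^{\infty}\sum_{\alpha,\beta}\bigl|T_{0,\alpha\beta}(\mathrm j\omega)\,T_{0,\beta\alpha}(\mathrm j\omega)\bigr|\,d\omega.$$
Theorem 2.1 makes these quantities lower bounds.

**Lemma 3.1.** Under Assumption 3.1, every joint retrofit controller preserves the principal minors of $T_0$. In particular, $\|T\|_{\mathcal H_\infty}\ge\mu_*$ and $\|T\|_{\mathcal H_2}\ge h_*$.

*Proof.* Regard the whole network as the subsystem of interest, with one scalar port $(f_\alpha,v_\alpha)$ at each terminal. Attaching separated LTI neighbors means setting $f=Ev$ with $E$ diagonal. This replaces $H$ by $(I-HE)^{-1}H$, which is again block diagonal and symmetric. A joint retrofit controller is therefore a retrofit controller for these neighbors.

By Theorem 2.1(a), $T$ and $T_0$ have equal principal minors. Hence they have the same $\mu$ and the same products $T_{\alpha\beta}T_{\beta\alpha}$. The bounds follow from $\|Y\|\ge\mu(Y)$ and $\|Y\|_F^2\ge\sum|Y_{\alpha\beta}Y_{\beta\alpha}|$. ∎

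The local rule is as follows. Given a tolerance $\eta\ge0$, the operator of a tie with transfer matrix $G$ installs (9), with a unit $d$ such that
$$\Bigl|\,|dG_{12}|-\sqrt{|G_{12}G_{21}|}\,\Bigr|\le\eta,\qquad\Bigl|\,|d^{-1}G_{21}|-\sqrt{|G_{12}G_{21}|}\,\Bigr|\le\eta \tag{10}$$
on the imaginary axis.

**Lemma 3.2.** For every stable tie and every $\eta>0$, some unit $d$ satisfies (10).

*Proof.* The functions $x=|G_{12}(\mathrm j\omega)|$ and $y=|G_{21}(\mathrm j\omega)|$ are continuous in $\vartheta=1/(1+\omega^2)\in[0,1]$. For $\tau>0$, put $\psi=\sqrt{(y+\tau)/(x+\tau)}$. We have
$$0\le\sqrt x-x/\sqrt{x+\tau}\le\sqrt\tau,$$
and likewise for $y$. Hence $x\psi$ and $y/\psi$ converge uniformly to $\sqrt{xy}$ as $\tau\to0$.

Fix $\tau$ so that both errors are below $\eta/2$. By the Weierstrass theorem, $\psi^2$ is a uniform limit of polynomials $P(\vartheta)$ that are positive on $[0,1]$. Spectral factorization gives a unit with $|d(\mathrm j\omega)|^2=P(1/(1+\omega^2))$. A sufficiently close approximation yields (10). ∎

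The solution to Problem 3.1 is the following.

**Theorem 3.1.** Under Assumption 3.1, let every tie install (9) with a unit satisfying (10). These controllers together form a joint retrofit controller. If $\Delta\eta\mu_*<1$, then
$$\|T\|_{\mathcal H_\infty}\le\frac{\mu_*}{1-\Delta\eta\mu_*},\qquad\|T\|_{\mathcal H_2}\le\frac{h_*}{1-\Delta\eta\mu_*}. \tag{11}$$
Consequently, the infima in Problem 3.1 are $\mu_*$ and $h_*$, and the local rule approaches both as $\eta\to0$.

*Proof.* Removing a tie splits the tree into two parts. With any controllers already installed, these parts are separated LTI neighbors of that tie. By Section 2.3.2, installing the controllers one at a time preserves stability.

Fix $\omega$ such that $\mathrm j\omega$ is not a mode of an area, and evaluate all transfer matrices there. Let $W_\Pi$ be the coupling matrix after control. Each tie contributes an off-diagonal pair $(m_{12},m_{21})$ with product $G_{12}G_{21}$.

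Form $W_b$ from $W_\Pi$ by changing both moduli in each pair to $\sqrt{|m_{12}m_{21}|}$ and keeping the arguments. If the product is zero, both entries become zero. The products are unchanged. By (10), every absolute row and column sum of $W_\Pi-W_b$ is at most $\Delta\eta$, so
$$\|W_\Pi-W_b\|\le\Delta\eta. \tag{12}$$

Because the graph is a tree, replacing one pair by $(cm_{12},c^{-1}m_{21})$ with $c\neq0$ is a similarity transformation. Its matrix is diagonal, with entries $c$ on one side of the tie and $1$ on the other. It commutes with $H$ and with every diagonal $X$. This has two consequences.

First, $\det(I-H(W+X))$, viewed as a polynomial in one off-diagonal pair, is invariant under this replacement. It therefore depends on the pair only through its product. Thus
$$\det(I-H(W_b+X))=\det(I-H(W+X)).$$
At $X=0$, the right side is nonzero by internal stability; see (2). Hence $T_b=(I-HW_b)^{-1}H$ exists. Dividing by the value at $X=0$ shows that $T_b$ and $T_0$ have equal principal minors.

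Second, a number $c$ of modulus one makes the two entries of a pair in $W_b$ equal. Doing this for every tie gives a diagonal unitary $U$, commuting with $H$, such that $UW_bU^*$ is symmetric. Since $H$ is symmetric, so is $Y=UT_bU^*$.

By the Takagi factorization $Y=V\Sigma V^{\sf T}$, with $V$ unitary and $\Sigma$ the diagonal matrix of singular values (Horn and Johnson, 2013), there is a vector $z\ne0$ with $Y\bar z=\|Y\|z$. If $Y\neq0$, choose a diagonal $X$ with $\|X\|=1/\|Y\|$ and $Xz=\bar z/\|Y\|$. Then $YXz=z$, so $\mu(Y)=\|Y\|$. Since $Y$ is symmetric and has the principal minors of $T_0$, we obtain
$$\|T_b\|=\mu(T_0)\le\mu_*,\qquad\|T_b\|_F^2=\sum_{\alpha,\beta}|T_{0,\alpha\beta}T_{0,\beta\alpha}|. \tag{13}$$

Finally,
$$T=\bigl(I-T_b(W_\Pi-W_b)\bigr)^{-1}T_b.$$
By (12) and (13), the inverse has norm at most $1/(1-\Delta\eta\mu_*)$. Only finitely many frequencies were excluded, so (11) follows by continuity and integration. Lemmas 3.1 and 3.2 give the last assertion. ∎

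Each controller, including its order, depends only on its own tie and on $\eta$. For fixed $\Delta$, the size of the network enters the loss factor in (11) only through the optimal value $\mu_*$.

## 4 Example: Vehicle Platoon

We linearize the car-following model in Section 4.2 of Ishizaki et al. (2018). The deviations $p_i$ from the steady trajectory satisfy
$$\varpi(s)p_i=a\,p_{i+1}+b\,p_{i-1}+u_i+f_i,\qquad \varpi(s)=s^2+\kappa s+a+b.$$
Their parameter values give $\kappa=0.06$, $a\approx0.04821$ and $b\approx0.14618$. We take $n=3N-2$ vehicles. Unlike that paper, we set $p_0=p_{n+1}=0$, which removes the translation mode.

Vehicles $1,4,\dots,n$ carry no controller and form the areas. Each pair between them is a stable tie of the form (8), and $\Delta=2$.

Let $J$ be the tridiagonal matrix with zero diagonal, $a$ above it and $b$ below it. Then $T_0$ is a principal submatrix of $(\varpi I-J)^{-1}$. The matrix $J$ is diagonally similar to the symmetric matrix with off-diagonal entries $\sqrt{ab}$. The modes are therefore the roots of polynomials $s^2+\kappa s+\lambda$ with
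$$\lambda\ge\lambda_0:=(\sqrt b-\sqrt a)^2>0.$$
Thus Assumption 3.1 holds.

*Conventional retrofit control.* At $\omega=\sqrt{a+b}$, we have $\varpi=\mathrm j\nu$ with $\nu=\kappa\sqrt{a+b}$. The tridiagonal recursion gives
$$\det(\varpi I-J)=\sum_{m=0}^n\beta_+^{\,n-m}\beta_-^{\,m},\qquad\beta_\pm=\tfrac{\mathrm j}{2}\bigl(\nu\pm\sqrt{\nu^2+4ab}\bigr).$$
Since $\beta_-/\beta_+\in(-1,0)$, the modulus of this sum is at most $|\beta_+|^n$, where $|\beta_+|\approx0.09821$. The transfer function from $f_1$ to $p_n$ is $b^{n-1}/\det(\varpi I-J)$. Hence any conventional LTI retrofit controllers on the ties give
$$\|T\|_{\mathcal H_\infty}=\|T_0\|_{\mathcal H_\infty}\ge b^{-1}(b/|\beta_+|)^n>1.48^{\,n}.$$

*The local rule.* Each tie has $G_{12}=a^3/(\varpi^2-ab)$ and $G_{21}=b^3/(\varpi^2-ab)$. The constant $d=(b/a)^{3/2}\approx5.28$ satisfies (10) with $\eta=0$. The controllers are static:
$$u_{3i-1}=(d-1)\,a\,p_{3i},\qquad u_{3i}=(d^{-1}-1)\,b\,p_{3i-1}.$$
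Diagonal similarity preserves $\mu$, and $|\lambda-\omega^2+\mathrm j\kappa\omega|^2\ge\kappa^2(\lambda-\kappa^2/4)$. Theorem 3.1 therefore gives, for every length,
$$\|T\|_{\mathcal H_\infty}=\mu_*\le\frac1{\kappa\sqrt{\lambda_0-\kappa^2/4}}<105.$$
No centralized joint retrofit controller achieves a smaller $\mathcal H_\infty$- or $\mathcal H_2$-norm. Stability is kept if the unequipped vehicles are replaced by any strictly proper LTI dynamics for which the preexisting platoon is stable. Note that these controllers measure deviations from the steady trajectory, rather than spacings alone.

## 5 Concluding Remarks

Knowing that the neighbors are separated can enlarge the set of LTI retrofit controllers without any bound on the neighbors' dynamics. We have determined this set for LTI neighbors and, for irreducible subsystems, for time-varying and nonlinear neighbors. On trees satisfying Assumption 3.1, a local rule approaches the centralized retrofit optimum, and the improvement over conventional retrofit control can be exponential in the network size.

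Theorem 2.1(c) shows that, for irreducible subsystems, the new freedom is incompatible with a global guarantee for all nonlinear neighbors. The optimal performance for nonreciprocal areas, and for networks whose ties form cycles, is left open.
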